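# On the Price of Lipschitz Certificates for Convolutional Layers: the Growth of the von Neumann Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much is lost when the Lipschitz constant of a convolution is certified from small pieces. The exact constant is the maximum modulus of a trigonometric polynomial. Scalable methods replace it by a product of layer norms or by a state-space matrix inequality. For kernels of size $N$ in $d$ dimensions, their loss is governed by the best constant $\Gamma_d(N)$ in von Neumann's inequality for $d$ commuting contractions. This constant is known to be $O((\log N)^{d-2})$, and it was only recently shown to be unbounded. We prove that
$$\Gamma_d(N)\ \ge\ (\log N)^{d-3-o(1)},$$
using explicit real single-channel kernels. This determines its growth in every dimension up to a factor $(\log N)^{1+o(1)}$. We deduce the same two-sided estimate for the product bound of linear convolutional networks with small one-sided kernels, at any depth and width.

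## 1 Introduction

Lipschitz regularization needs bounds that are both tight and cheap. Araujo et al. (2021) use Toeplitz matrix theory to bound a convolutional layer through its generating functions, and they multiply these bounds across layers. For one single-channel layer their bound is exact in the limit of large inputs. The harder question concerns composition. If a convolution is 1-Lipschitz, can it be assembled from small pieces so that the norms of the pieces reveal this, at least up to a constant?

This question leads to a classical problem of operator theory. A kernel of degree $N$ is a polynomial $p(z)=\sum_{\gamma\in\{0,\dots,N\}^d}\hat p(\gamma)z^\gamma$. Its Lipschitz constant on $\ell_2(\mathbb Z^d)$ is $\|p\|_\infty=\max_{\mathbb T^d}|p|$. Define
$$\|p\|_{\rm SA}=\sup_T\|p(T_1,\dots,T_d)\|,\qquad \Gamma_d(N)=\sup_p\frac{\|p\|_{\rm SA}}{\|p\|_\infty},$$
where $T$ ranges over tuples of commuting Hilbert space contractions and $p$ over nonzero kernels of degree at most $N$. The first quantity is the *Schur–Agler norm*.

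The constant $\Gamma_d(N)$ equals one for $d\le2$. Whether it is bounded for $d\ge3$ was open from the 1970s until 2026. Here we show that the known upper bound is sharp to within essentially one logarithm. We make three contributions:

1. We prove that $\Gamma_d(N)\ge(\log N)^{d-3-o(1)}$ for every $d\ge4$.
2. We prove an energy inequality for lossless systems in three or more dimensions: certain filters with highly concentrated spectra can increase the energy of a thinly supported signal only by a constant factor.
3. We show that the worst-case loss of the layerwise product bound equals $\Gamma_d$, up to a factor 2 and a polynomial change of $N$.

## 2 Related Work

Sedghi et al. (2019) and Araujo et al. (2021) analyze convolutional layers through their Fourier symbols. Fazlyab et al. (2019) certify networks by semidefinite programming. Pauli et al. (2024) adapt that approach to $d$-dimensional convolutions, using the state-space models of Roesser (1975).

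Von Neumann (1951) and Andô (1963) proved $\Gamma_1=\Gamma_2=1$. Varopoulos (1974) and Crabb and Davie (1975) showed that the constant exceeds one in three variables. Dixon (1976) gave lower bounds for fixed degree as $d\to\infty$.

The closest work is Hartz (2025), which proves the upper bound that we nearly match. Hartz and Wang (2026) still list boundedness as open. The preprint arXiv:2612.33651 then showed that $\Gamma_3$ is unbounded. We rely only on its statement, have not compared its method with ours, and claim no priority for unboundedness. By Hartz's bound, tensor products of three-variable examples give at most $O((\log N)^{\lfloor d/3\rfloor})$, which our result exceeds for all $d\ge5$.

Our proof borrows several tools: the realization theorem of Agler (1990), the $2\times2$ matrix recursion of Fournier (1974), Riesz products, and Rudin–Shapiro polynomials. The use of signed lexicographic orders to obtain short common subsequences follows Beame, Blais and Huynh-Ngoc (2009).

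## 3 A Primer on the Schur–Agler Norm and Lossless Systems

Throughout, $d\ge3$ is fixed, and $c,C$ denote positive constants depending only on $d$.

### 3.1 Bounds on the Schur–Agler norm

A *lossless system* is a unitary $V$ on a Hilbert space $\mathcal K=\mathcal K_0\oplus\dots\oplus\mathcal K_d$. Let $P_j$ be the projection onto $\mathcal K_j$, put $V_j=P_jV$, and expand
$$R(z)=\Big(I-\sum_{j=1}^dz_jV_j\Big)^{-1}=\sum_{\gamma\in\mathbb N^d}R_\gamma z^\gamma .$$
The system *realizes* $f$ if $f(z)=\langle VR(z)e,e\rangle$ for a unit vector $e\in\mathcal K_0$.

**Theorem 1 (Realization; Agler 1990).** *A polynomial $p$ satisfies $\|p\|_{\rm SA}\le1$ if and only if a lossless system realizes it. The same holds with "unitary" replaced by "contraction".*

**Theorem 2 (Upper bound; Hartz 2025, Proposition 3.1).** *For $N\ge2$, $\Gamma_d(N)\le C(\log N)^{d-2}$.*

### 3.2 Bound on the energy of a filtered signal

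A *signal* is a finitely supported map $b:\mathbb Z^d\to\mathcal K$, identified with $\sum b_\alpha z^\alpha$. The series $R$ acts on signals by convolution. Define
$$\mathcal E(b,b')=\langle Rb,b'\rangle+\langle b,Rb'\rangle-\langle b,b'\rangle,\qquad \mathcal E(b)=\mathcal E(b,b).$$
This form is positive semidefinite (Section B). It measures the energy needed to inject $b$ into the system.

We now define a filter. Fix an integer $r\ge10$ and put
$$q=\binom d{\lfloor d/2\rfloor},\qquad n=r^2,\qquad D=n^q,\qquad L=3^{D+1}.$$
List the subsets of $[d]$ of size $\lfloor d/2\rfloor$ as $I_1,\dots,I_q$. For each $j\in[d]$, order $[n]^q$ lexicographically, reading the $k$-th digit increasingly if $j\in I_k$ and decreasingly otherwise. Let $\pi_j(t)\in[D]$ be the rank of $t$ in this order. Set
$$\lambda^t=(3^{\pi_1(t)},\dots,3^{\pi_d(t)}),\qquad \Lambda=\{\lambda^t:t\in[n]^q\},$$
$$h(z)=\frac1{\sqrt2}\Big(1+\frac1{\sqrt D}\sum_{\lambda\in\Lambda}z^\lambda\Big),\qquad H(z)=\prod_{i=0}^{r-1}h(z^{L^i}),\qquad \mu=|H|^2 .$$

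**Theorem 3 (Bound on the energy of a filtered signal).** *In any lossless system, let $b$ be a signal on whose support three of the $d$ coordinates are constant. Then $\mathcal E(Hb)\le e^{20}\,\mathcal E(b)$.*

The constant does not depend on $r$, although $\mu$ is a probability density that concentrates on a set of measure $e^{-cr}$.

## 4 Bound on the Growth of the von Neumann Constant

We place a copy of $\mu$ at each of $K^d$ combinations of scales. For a large integer $K$, take $r=\lceil512\,d\,e^q\log K\rceil$ and $G=L^r$. Let $m$ be the power of two in $[G^5,2G^5)$, and put
$$\Theta=(d+2)mG,\qquad B=2\Theta+3 .$$
Then $\log B\le C(\log K)^{2q+1}$.

Let $\chi(\xi)=(2m)^{-1/2}\sum_{a=1}^m\pm\xi^a$ have Rudin–Shapiro signs, so that $\|\chi\|_\infty\le1$. Define
$$W(z)=\chi(z_1^Gz_2^G\cdots z_d^G)\,\chi(z_1^Gz_2^{2G}\cdots z_d^{dG}),\qquad \Phi=W\mu .$$
For $s\in[K]^d$ and a function $f$, write $f_s(z)=f(z_1^{B^{s_1}},\dots,z_d^{B^{s_d}})$.

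A kernel of Schur–Agler norm one can correlate strongly with only about $K^3$ of the functions $\Phi_s$.

**Theorem 4 (Bound on the correlations of a certified kernel).** *For every polynomial $p$,*
$$\sum_{s\in[K]^d}|\langle p,\Phi_s\rangle|\le C\,K^3\log B\;\|p\|_{\rm SA}.$$

A bounded kernel can correlate with all of them.

**Lemma 1.** *For large $K$, there is a real kernel $p$ of degree at most $2B^{K+1}$ such that $\|p\|_\infty\le3^d$ and $|\langle p,\Phi_s\rangle|\ge1/10$ for every $s\in[K]^d$.*

Comparing the two statements gives the main result.

**Theorem 5 (Main Result: Growth of the von Neumann constant).** *For every $d\ge4$ and all large $N$,*
$$\frac{c\,(\log N)^{d-3}}{(\log\log N)^{C}}\ \le\ \Gamma_d(N)\ \le\ C(\log N)^{d-2}.$$
*The lower bound is witnessed by scalar polynomials with real coefficients.*

## 5 Analysis of the Tightness of the Bound

The lower bound in Theorem 5 is our contribution, and the upper bound is Theorem 2. Their exponents differ by one in every dimension.

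The same gap holds for homogeneous polynomials. Homogenizing our examples with one more variable, evaluated at the identity operator, gives the lower bound $(\log N)^{d-4-o(1)}$ in $d\ge5$ variables. Theorem 1.1 of Hartz (2025) gives the upper bound $O((\log N)^{d-3})$.

We do not close this gap. The number 3 comes from Theorem 3, whose proof uses a majority vote among three coordinates. In particular, Theorem 5 gives no rate for $d=3$. Our kernels are also far larger than those used in practice, so the results are asymptotic.

## 6 Application: Lipschitz Certificates for Convolutional Layers

**State-space certificates.** Write $p=\mathbf D+\mathbf CZ(I-\mathbf AZ)^{-1}\mathbf B$ with $Z=\mathrm{diag}(z_1I,\dots,z_dI)$. A Roesser certificate of gain $\gamma$ is a matrix $\Pi\succ0$, block diagonal in the same way as $Z$, such that
$$\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}^{*}\begin{pmatrix}\Pi&0\\0&1\end{pmatrix}\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}\preceq\begin{pmatrix}\Pi&0\\0&\gamma^2\end{pmatrix}.$$
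Rescaling the state by $\Pi^{1/2}$ gives a contractive realization of $p/\gamma$, so $\gamma\ge\|p\|_{\rm SA}$. Hence some 1-Lipschitz kernels admit no certificate below $(\log N)^{d-3-o(1)}$, whatever realization is chosen.

**Products of layer norms.** A linear network with one-sided window $w$ that computes $p$ is a factorization $p=Q_l\cdots Q_1$ into matrix polynomials of degree at most $w$ in each variable. The depth and the numbers of channels are arbitrary. Let $\|p\|_{(w)}$ be the infimum of $\prod_i\|Q_i\|_\infty$ over these networks, so each layer is charged its exact Lipschitz constant. Let $\Gamma_{d,w}(N)$ be the supremum of $\|p\|_{(w)}/\|p\|_\infty$ over kernels of degree at most $N$.

**Theorem 6 (Bound on the loss of the layerwise product).** *For $d\ge3$, $w\ge1$ and $N\ge N_0(d,w)$,*
$$\Gamma_{d,w}(N)\le\Gamma_d(N)\le2\,\Gamma_{d,w}(N^{6d+14}).$$

Thus $\Gamma_{d,w}$ obeys both bounds of Theorem 5. By arXiv:2612.33651, it is also unbounded for $d=3$.

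One-sidedness matters. It holds, up to indexing, for unpadded convolutions. If the network may add an arbitrarily long delay, the loss disappears (Hartz 2025, Theorem 1.3).

## 7 Conclusion

The best constant in von Neumann's inequality on the polydisc grows like a power of $\log N$ with exponent between $d-3$ and $d-2$. The same range describes the worst-case price of certifying a convolution layer by layer. The exact exponent remains open.

---

# Supplementary Material

## A Notations

- $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb Z^d$. Inequalities between vectors are coordinatewise.
- For an integer $M$, $z^M=(z_1^M,\dots,z_d^M)$.
- Integrals use normalized Haar measure, and $\langle f,g\rangle=\int f\bar g$ for scalar functions.
- The *edge* $(\alpha,j)$ goes from $\alpha$ to $\alpha+e_j$. A *path* is a sequence of consecutive edges.
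- $R_\gamma=0$ unless $\gamma\ge0$.

## B Discussion on Lossless Systems

The coefficient $R_\gamma$ is the sum of the products $V_{j_l}\cdots V_{j_1}$ over all paths from $0$ to $\gamma$, where $j_1,\dots,j_l$ are the directions of the steps. Hence $\langle Rb,b'\rangle$ is a sum over paths. Those that use the edge $(\alpha,j)$ contribute
$$\big\langle V_j(Rb)_\alpha,\ P_j(R^*b')_{\alpha+e_j}\big\rangle.\tag{1}$$

With $U=\sum z_jV_j$, we have $\mathcal P:=R+R^*-I=R^*(I-U^*U)R\succeq0$ on the open polydisc. Moreover
$$\mathcal E(b,b')=\lim_{\rho\uparrow1}\int\langle\mathcal P(\rho z)b(z),b'(z)\rangle .$$
Therefore $\mathcal E$ is positive semidefinite and translation invariant, and $\mathcal E(fb)\le\|f\|_\infty^2\mathcal E(b)$ for every scalar trigonometric polynomial $f$.

**Lemma 2 (Energy balance).** *Let $b$ be a signal, $x=Rb$, and $\iota_\alpha=2\,\mathrm{Re}\langle x_\alpha,b_\alpha\rangle-\|b_\alpha\|^2$. If $g:\mathbb Z^d\to[0,\infty)$ is bounded and nonincreasing, then*
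$$\sum_{\alpha,j}\big(g(\alpha)-g(\alpha+e_j)\big)\|V_jx_\alpha\|^2\le\sum_\alpha g(\alpha)\iota_\alpha .$$
*Likewise, let $y=R^*b$ and $\iota'_\alpha=2\,\mathrm{Re}\langle y_\alpha,b_\alpha\rangle-\|b_\alpha\|^2$. If $g\ge0$ is bounded and nondecreasing, then*
$$\sum_{\alpha,j}\big(g(\alpha+e_j)-g(\alpha)\big)\|P_jy_{\alpha+e_j}\|^2\le\sum_\alpha g(\alpha)\iota'_\alpha .$$
*Also $\sum\iota_\alpha=\sum\iota'_\alpha=\mathcal E(b)$.*

*Proof.* We have $x_\alpha=b_\alpha+\sum_jV_jx_{\alpha-e_j}$, and the $V_j$ have orthogonal ranges. Thus
$$\sum_j\|V_jx_\alpha\|^2\le\|x_\alpha\|^2=\sum_j\|V_jx_{\alpha-e_j}\|^2+\iota_\alpha .$$
Multiply by the nonincreasing weight $g(\alpha)\mathbf 1[\max_i\alpha_i\le l]$ and sum over $\alpha$. The sums are finite. Letting $l\to\infty$ and using Fatou's lemma gives the first inequality.

The second follows in the same way from $y_\alpha=b_\alpha+V^*\sum_jP_jy_{\alpha+e_j}$. The last assertion is the definition of $\mathcal E$. ∎

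For a system realizing $f$, define the forward and backward amplitudes
$$a(\alpha,j)=V_jR_\alpha e,\qquad a'(\beta,j)=P_jR_\beta^*V^*e .$$
Suppose that edge weights $\omega\ge0$ sum to at most $\Omega$ along every path. Let $g(\alpha)$ be the supremum of these sums over paths starting at $\alpha$. Apply Lemma 2 to the signal $e$ with $g$, and to the signal $V^*e$ with $g(-\,\cdot)$. This gives
$$\sum\omega(\alpha,j)\|a(\alpha,j)\|^2\le\Omega,\qquad\sum\omega(\beta,j)\|a'(\beta,j)\|^2\le\Omega.\tag{2}$$

## C Main proofs

### C.1 Proof of Theorem 3 – Bound on the Energy of a Filtered Signal

**Lemma 3.** *Let $i\ne j$. A sequence in $\Lambda$ that increases strictly in both coordinates $i$ and $j$ has length at most $\ell:=\sqrt D/r$.*

*Proof.* The proportion of the sets $I_k$ containing exactly one of $i,j$ is
$$\frac{2\lfloor d/2\rfloor\lceil d/2\rceil}{d(d-1)}>\frac12 .$$
So the two orders read at most $(q-1)/2$ digits in the same direction. Any two indices $t$ in the sequence must first differ at one of these digits. Projection onto these digits is therefore injective, and the length is at most $n^{(q-1)/2}=\ell$. ∎

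**Lemma 4.** *Let $E\subset[d]$ have three elements, and let $M\ge1$ be an integer. If $\alpha_E\in[0,M)^E$ on the support of $b$, then $\mathcal E(h(z^M)b)\le(1+20/r)\,\mathcal E(b)$.*

*Proof.* Call $\kappa(\alpha)=\lfloor\alpha_E/M\rfloor\in\mathbb Z^E$ the *cell* of $\alpha$. The signal $h(z^M)b$ is the sum of the pieces $\hat h(\lambda)z^{M\lambda}b$ for $\lambda\in\Lambda\cup\{0\}$. They lie in the distinct cells $\lambda_E$. Put $x=R(h(z^M)b)$, $y=R^*b$, and
$$\theta_\lambda=\Big\langle R\sum_{\lambda'\ne\lambda}\hat h(\lambda')z^{M\lambda'}b,\ z^{M\lambda}b\Big\rangle,\qquad J=\frac1{\sqrt{2D}}\sum_{\lambda\in\Lambda}|\theta_\lambda| .$$
Note that $\theta_0=0$. For the signal $h(z^M)b$, the sum of $\iota_\alpha$ over the cell $\lambda_E$ equals
$$\hat h(\lambda)^2\mathcal E(b)+2\hat h(\lambda)\,\mathrm{Re}\,\theta_\lambda.\tag{3}$$
Since $\sum\hat h(\lambda)^2=1$, we get $\mathcal E(h(z^M)b)\le\mathcal E(b)+2J$. It remains to bound $J$.

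*A cut for each $\lambda$.* Fix $\lambda\in\Lambda$, whose coordinates are odd. *Mark* an edge $(k,j)$ of the box $[0,\lambda_E]\subset\mathbb Z^E$ if $k_j=(\lambda_j-1)/2$ and exactly one $i\in E\setminus\{j\}$ has $k_i>\lambda_i/2$. These are the edges at which a majority of the three coordinates passes the midpoint. Call $(j,i)$ the *type* of the edge. A marked edge determines $\lambda$ through $k_j$.

Let $\mathcal C_\lambda$ be the set of edges of $\mathbb Z^d$ that $\kappa$ maps to edges marked for $\lambda$. A piece $\lambda'$ contributes to $\theta_\lambda$ only if $\lambda'_E\le\lambda_E$, which forces $\lambda'_E\le\lambda_E/3$. So every contributing path uses exactly one edge of $\mathcal C_\lambda$. The piece $\lambda$ itself does not reach the tails of these edges. By (1),
$$\theta_\lambda=\sum_{(\alpha,j)\in\mathcal C_\lambda}\langle V_jx_\alpha,\ P_jy_{\alpha+e_j-M\lambda}\rangle.\tag{4}$$

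*A path meets few cuts.* Suppose a path in $\mathbb Z^E$ meets two marked edges of type $(j,i)$, first at $k$ for $\lambda$ and then at $k'$ for $\lambda'$. Then $\lambda_j<\lambda_j'$. Also $\lambda_i/2<k_i\le k_i'\le\lambda'_i$. Since $\lambda_i$ and $\lambda_i'$ are distinct powers of 3, this gives $\lambda_i<\lambda'_i$. By Lemma 3, and because there are six types, a path meets at most $6\ell$ marked edges.

Let $g_0(k)\in[0,6\ell]$ be the largest number of marked edges on a path from $k$. This function is nonincreasing and drops by at least one across each marked edge. Lemma 2 with $g=g_0\circ\kappa$, together with (3), gives
$$\sum_\lambda\sum_{\mathcal C_\lambda}\|V_jx_\alpha\|^2\le6\ell\,(\mathcal E(b)+2J).$$
The reflection $(k,j)\mapsto(\lambda_E-k-e_j,j)$ preserves the edges marked for $\lambda$. So the second part of Lemma 2, with $g=g_0\circ(-\kappa)$, gives
$$\sum_\lambda\sum_{\mathcal C_\lambda}\|P_jy_{\alpha+e_j-M\lambda}\|^2\le6\ell\,\mathcal E(b).$$

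By (4) and Cauchy–Schwarz,
$$J\le\frac{6\ell}{\sqrt{2D}}\sqrt{(\mathcal E(b)+2J)\,\mathcal E(b)}\le\frac5r\,(\mathcal E(b)+J).$$
As $r\ge10$, this yields $J\le10\,\mathcal E(b)/r$. ∎

*Proof of Theorem 3.* Translate $b$ so that its three constant coordinates are zero. After multiplication by the first $i$ factors of $H$, these coordinates lie in $[0,L^i)$. Apply Lemma 4 successively with $M=1,L,\dots,L^{r-1}$, and use $(1+20/r)^r\le e^{20}$. ∎

### C.2 Proof of Theorem 4 – Bound on the Correlations of a Certified Kernel

We use the following consequences of the definitions.

- The frequencies of $\mu$ lie in $(-G,G)^d$, and $\sum|\hat\mu(\sigma)|\le(2D)^r\le G$. Also $G\ge K^d$.
- The coefficients of $W$ are $\pm1/(2m)$, at the frequencies $\big(G(a_1+ja_2)\big)_{j\in[d]}$ with $a_1,a_2\in[m]$. Any two coordinates determine such a frequency.
- The frequencies of $\Phi$ lie in $[1,\Theta]^d$.

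Call $(\alpha,j)$ a *gate* if $\alpha\in[0,\Theta]^d$ has exactly three zero coordinates and $\alpha_j$ is one of them. For a system realizing $f$, put
$$\mathcal F=\sum_{\text{gates}}\|a(\alpha,j)\|^2,\qquad\mathcal F'=\sum_{\text{gates}}\|a'(\beta,j)\|^2 .$$

**Lemma 5 (One scale).** *We have $\big|\sum_\gamma\hat f(\gamma)\overline{\hat\Phi(\gamma)}\big|\le C\log\Theta\,\sqrt{\mathcal F\mathcal F'}+C/G$.*

*Proof.* Expand each $\hat f(\gamma)$ over paths from $0$ to $\gamma\in[1,\Theta]^d$. Such a path contains exactly one gate, its *entrance*. It also contains exactly one edge $(\alpha,j)$ for which $(\gamma-\alpha-e_j,j)$ is a gate, its *exit*.

*Paths whose entrance strictly precedes their exit.* Define
$$b=\sum_{\text{gates}}a(\alpha,j)z^{\alpha+e_j},\qquad b'=\sum_{\text{gates}}V^*a'(\beta,j)z^{-\beta-e_j}.$$
Splitting each path at its entrance and its exit shows that these paths contribute
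$$\langle Rb,\Phi b'\rangle=\langle R(Hb),WHb'\rangle .$$

For $\zeta\in\mathbb T$, let $\mathcal E_\zeta$ be the energy form of the system $\zeta V$, whose coefficients are $\zeta^{|\gamma|}R_\gamma$. Split $b$ and $b'$ into at most $C$ pieces, according to the direction $j$ and the zero set of the gate. Each piece has three constant coordinates, including the $j$-th.

If $\gamma\ne0$ and $\gamma_j=0$, then $P_jR_\gamma=0$ and $R_\gamma V^*P_j=0$. The pieces take values in $\mathcal K_j$ or in $V^*\mathcal K_j$. So the $\mathcal E_\zeta$-energy of each piece equals its squared $\ell_2$ norm. Theorem 3, the triangle inequality and $\|W\|_\infty\le1$ give
$$\mathcal E_\zeta(Hb)\le C\mathcal F,\qquad\mathcal E_\zeta(WHb')\le C\mathcal F'.$$

Hence $\zeta\mapsto\mathcal E_\zeta(Hb,WHb')$ is bounded by $C\sqrt{\mathcal F\mathcal F'}$. It is a trigonometric polynomial of degree at most $C\Theta$, and $\langle R(Hb),WHb'\rangle$ is the sum of its coefficients of nonnegative index. The $L^1$ bound for the Dirichlet kernel bounds this sum by $C\log\Theta\sqrt{\mathcal F\mathcal F'}$.

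*The remaining paths.* These are the paths whose entrance $(\alpha,j)$ is such that $\beta=\gamma-\alpha-e_j$ has at least three zero coordinates. By (1), they contribute
$$\sum_\sigma\overline{\hat\mu(\sigma)}\sum_{(\alpha,j),\,\beta}\overline{\hat W(\alpha+e_j+\beta-\sigma)}\ \langle a(\alpha,j),a'(\beta,j)\rangle ,$$
where $(\alpha,j)$ ranges over gates and $\beta\in\mathbb N^d$ has at least three zeros.

Fix $\sigma$, $j$ and the zero sets of $\alpha$ and $\beta$, and consider the nonzero terms. The vector $\alpha$ determines $\gamma=\alpha+e_j+\beta$ on the zero set of $\beta$. It therefore determines the frequency $\gamma-\sigma$ of $W$, and hence $\beta$. In the same way, $\beta$ determines $\alpha$. By Cauchy–Schwarz and (2), the inner sum over these terms has modulus at most
$$\frac1{2m}\Big(\sum_{\alpha_j=0}\|a(\alpha,j)\|^2\Big)^{1/2}\Big(\sum_{0\le\beta_j<\Theta}\|a'(\beta,j)\|^2\Big)^{1/2}\le\frac{\sqrt\Theta}{2m}.$$
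The total is at most $CG\sqrt\Theta/m\le C/G$. ∎

*Proof of Theorem 4.* Normalize $\|p\|_{\rm SA}=1$ and realize $p$ by Theorem 1.

*Grouping vertices into blocks.* Fix $s$ and put $M_j=B^{s_j}$, which is odd. Partition $\mathbb Z^d$ into boxes of sides $M_1,\dots,M_d$, where box $k\in\mathbb Z^d$ is centered at $(M_jk_j)_j$.

At a vertex, $V$ maps a $\mathcal K_0$ input and the $d$ incoming edges to a $\mathcal K_0$ output and the $d$ outgoing edges. Apply $V$ at all vertices of a box, in an order compatible with $\le$. This defines a unitary from the inputs and incoming faces of the box to its outputs and outgoing faces. It is a lossless system with spaces $\ell_2(\text{box};\mathcal K_0)$ and $\ell_2(\text{face}_j;\mathcal K_j)$.

Take as unit vector the copy of $e$ at the center of the box. The new system sums over the same paths as the old one, so it realizes $\sum_k\hat p\big((M_jk_j)_j\big)z^k$. Its forward amplitude on the edge $(k,j)$ is the list of the $a(\alpha,j)$ over the edges from box $k$ to box $k+e_j$. The partition is symmetric about the origin, so the same holds for $a'$. Lemma 5 gives
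$$|\langle p,\Phi_s\rangle|\le C\log\Theta\sqrt{\mathcal F_s\mathcal F_s'}+C/G.\tag{5}$$
Here $\mathcal F_s$ and $\mathcal F_s'$ are the sums of $\|a\|^2$ and $\|a'\|^2$ over the set $\mathcal G_s$ of original edges that make up the gates of the block system.

*Counting gates along a path.* Let $(\alpha,j)\in\mathcal G_s$. Then $\alpha_j=(B^{s_j}-1)/2$, and $d-3$ further coordinates satisfy
$$B^{s_i}/2<\alpha_i<(\Theta+1)B^{s_i}<B^{s_i+1}/2 .$$
Once the two remaining coordinates are named, the edge determines all the other entries of $s$. So an edge lies in at most $d^2K^2$ of the sets $\mathcal G_s$. A path has at most $dK$ edges $(\alpha,j)$ with $\alpha_j=(B^k-1)/2$ for some $k\in[K]$. By (2),
$$\sum_s\mathcal F_s\le d^3K^3,\qquad\sum_s\mathcal F'_s\le d^3K^3 .$$
Sum (5) over $s$, and use Cauchy–Schwarz and $G\ge K^d$. ∎

### C.3 Proof of Lemma 1 – A Bounded Kernel with Large Correlations

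**Lemma 6.** *There is a real polynomial $v$, with frequencies in $[1,L/2]^d$, such that $\|v\|_\infty\le1$ and $c_0:=\int v|h|^2\in[\tfrac12e^{-q/2},\tfrac12]$.*

*Proof.* For $\xi_1,\dots,\xi_n$ in the closed unit disc, let $\Omega(\xi)$ be the $(1,2)$ entry of
$$(1+1/n)^{-n/2}\prod_{k=1}^n\begin{pmatrix}1&\xi_k/\sqrt n\\-\bar\xi_k/\sqrt n&1\end{pmatrix}.$$
Each factor is $\sqrt{1+|\xi_k|^2/n}$ times a unitary, so $|\Omega|\le1$. The monomials of $\Omega$ are $\xi_{k_1}\bar\xi_{k_2}\xi_{k_3}\cdots\xi_{k_{2l+1}}$ with $k_1<\dots<k_{2l+1}$. In each of them, the first and last variables are unconjugated.

Compose $\Omega$ with itself along the $n$-ary tree of depth $q$, with the first digit at the root. The result is a function of unimodular variables $\xi_t$, $t\in[n]^q$, and is bounded by one. By induction on the depth, each of its monomials $\xi^\nu$ has the following properties.

- The exponents satisfy $\nu_t\in\{0,\pm1\}$ and $\sum\nu_t=1$.
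- In each of our $d$ orders, the largest $t$ with $\nu_t\ne0$ has $\nu_t=1$. Indeed, this $t$ lies in the first or last subtree that occurs, and those subtrees are unconjugated.

The coefficient of each $\xi_t$ is $(1+1/n)^{-nq/2}D^{-1/2}$.

Substitute $\xi_t=z^{\lambda^t}$ to obtain $v$. The exponent of $z_j$ in a monomial is $\sum_t\nu_t3^{\pi_j(t)}\in[1,L/2]$.

Both $v$ and $|h|^2$ involve only monomials with $\nu_t\in\{0,\pm1\}$. Distinct such $\nu$ give distinct frequencies, by uniqueness of balanced ternary expansions. The part of $|h|^2$ with $\sum\nu_t=1$ is $\frac1{2\sqrt D}\sum_t\xi_t$. Hence $c_0=\frac12(1+1/n)^{-nq/2}$. ∎

**Lemma 7 (A peak function for $\mu$).** *There is a real polynomial $u$, of degree less than $B$, such that $|u|^2\le\mathrm{Re}\,u$ on the closed polydisc, $u(0)\le K^{-4d}$, and $\int|1-u|\,\mu\to0$ as $K\to\infty$.*

*Proof.* Put $\tau=c_0/4$ and $Y_i=\mathrm{Re}\,v(z^{L^i})$. On the torus define
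$$F=1+\sum_{i=0}^{r-1}\tau\,v(z^{L^i})\prod_{i'<i}(1+\tau Y_{i'}).$$
The product over $i'<i$ has frequencies in $(-L^i,L^i)^d$. So $F$ is an analytic polynomial of degree less than $G$, and $F(0)=1$. Moreover $\|F\|_\infty\le2^r$, and $\mathrm{Re}\,F=\prod_i(1+\tau Y_i)>0$ on the torus.

If trigonometric polynomials $f^{(i)}$ have frequencies in $(-L,L)^d$, then $\int\prod_if^{(i)}(z^{L^i})=\prod_i\int f^{(i)}$. Therefore $\mu$ is a probability density under which the $Y_i$ are uncorrelated, with mean $c_0$.

By Chebyshev's inequality, $\sum Y_i\ge rc_0/2$ outside a set of $\mu$-measure at most $4/(rc_0^2)$. Where this holds,
$$\log\mathrm{Re}\,F\ge\tau\sum Y_i-r\tau^2\ge rc_0^2/16\ge8d\log K .$$
Thus $u^*=F/(K^{4d}+F)$ has all the required properties except being a polynomial.

By Bernstein's inequality, the angular derivatives of $u^*$ are at most $G2^r\le G^2$. Let $u$ be its Fejér mean of degree $B-1$ in each variable. Then $\|u-u^*\|_\infty\le CG^2(\log B)/B\to0$, and $u(0)=u^*(0)$. The condition $|u|^2\le\mathrm{Re}\,u$ describes a disc, so averaging preserves it. ∎

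*Proof of Lemma 1.* Define
$$f=\frac{\sum_sW_su_s^2}{1+\sum_su_s}.$$
Since $|u_s|^2\le\mathrm{Re}\,u_s$, this function is analytic near the closed polydisc and $|f|\le1$. For each $s$, we have on the torus
$$\Big|f-\frac{W_s}2\Big|\le\Big|f-\frac{W_su_s^2}{1+u_s}\Big|+\Big|\frac{u_s^2}{1+u_s}-\frac12\Big|\le2\sum_{s'\ne s}|u_{s'}|+\frac32|1-u_s|.\tag{6}$$

Each coordinate is injective on the frequencies of $H$. So every nonzero frequency $\sigma$ of $\mu$ satisfies $0<|\sigma_j|<B$ for all $j$. The frequencies of $|u|^2$ lie in $(-B,B)^d$. If $s'\ne s$, a coordinate with $s_j\ne s'_j$ then shows that $\mu_s$ and $|u_{s'}|^2$ share only the frequency zero. Hence
$$\int|u_{s'}|^2\mu_s=\int|u|^2\le u(0)\le K^{-4d}.$$

By (6), Cauchy–Schwarz and Lemma 7, $\int|f-W_s/2|\,\mu_s\to0$ uniformly in $s$. The frequencies of $|W|^2$ lie in $G\mathbb Z^d$, so $\int|W|^2\mu=\int|W|^2=1/4$. Therefore $\langle f,\Phi_s\rangle\to1/8$ uniformly in $s$.

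Finally, let $p$ be the de la Vallée Poussin mean of $f$ that preserves all frequencies in $[0,B^{K+1}]^d$. It has degree at most $2B^{K+1}$ and norm at most $3^d$. It has the same inner product as $f$ with every $\Phi_s$. ∎

### C.4 Proof of Theorem 5 – Growth of the von Neumann Constant

Apply Theorem 4 to the kernel of Lemma 1. This gives
$$\Gamma_d(2B^{K+1})\ge c\,K^{d-3}/\log B .$$
Given $N$, take the largest $K$ with $2B^{K+1}\le N$. Since $\log B\le C(\log K)^{2q+1}$, we have $K\ge c\log N/(\log\log N)^{2q+1}$. The lower bound follows, with exponent $(2q+1)(d-2)$ on $\log\log N$. The upper bound is Theorem 2. ∎

### C.5 Proof of Theorem 6 – Bound on the Loss of the Layerwise Product

Blecher and Paulsen (1991) proved that a polynomial with $\|p\|_{\rm SA}<1$ is a product of constant contractions and diagonal matrices of monomials. Each such diagonal matrix is a product of contractive ones of degree at most one. Hence $\|p\|_{(w)}\le\|p\|_{\rm SA}$, which is the first inequality.

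For the second, constants may also depend on $w$. Choose a kernel $p$ of degree at most $N$ with $\|p\|_\infty=1$, and commuting contractions $T$ with $\|p(T)\|\ge\Gamma_d(N)-1/N$. Put
$$t=1-N^{-d-2},\quad\varepsilon=N^{-3d-6},\quad\varphi(\xi)=\frac{\xi+1-\varepsilon}{1+(1-\varepsilon)\xi},\quad S_j=\varphi(tT_j).$$
The $S_j$ are commuting contractions with $\|S_j-I\|\le\theta:=2\varepsilon N^{d+2}$.

*Small kernels are contractive at a tuple near $S$.* For $\gamma\in\{0,\dots,w\}^d$, put
$$E_\gamma=S^\gamma-\frac1d\sum_jS_j^{d\gamma_j}.$$
The constant and linear terms in the $S_j-I$ cancel. So $E_0=0$ and $\sum\|E_\gamma\|\le\eta/2$, where $\eta=C\theta^2$. Put $\rho=(1-\eta)/(1+\eta)$.

Let $Q$ be a matrix polynomial of degree at most $w$ in each variable, with $\|Q\|_\infty\le1$. The Poisson kernel at radius $\rho$ is at least $\eta$. Applied to $\zeta\mapsto Q(\zeta z)$, this gives $\|Q(\rho z)-\eta Q(0)\|\le1-\eta$ on the polydisc. Now
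$$Q(\rho S)=\frac1d\sum_j\Big[Q(\rho,\dots,\rho S_j^d,\dots,\rho)-\eta Q(0)\otimes I\Big]+\eta\int Q(z)\otimes k(z),$$
where
$$k(z)=I+\eta^{-1}\sum_\gamma\rho^{|\gamma|}\big(\bar z^\gamma E_\gamma+z^\gamma E_\gamma^*\big).$$
Each bracket has norm at most $1-\eta$, by the one-variable matrix von Neumann inequality. The function $k$ is positive semidefinite with mean $I$, so the integral has norm at most one. Thus $\|Q(\rho S)\|\le1$. Multiplying over layers gives
$$\|f(\rho S)\|\le\|f\|_{(w)}\quad\text{for every polynomial }f.\tag{7}$$

*A kernel that is large at $\rho S$.* Let $\psi(z)=p(\varphi^{-1}(z_1),\dots,\varphi^{-1}(z_d))$, so that $\|\psi\|_\infty=1$. Since $|(\varphi^{-1})'|\le2/\varepsilon$ on the disc, von Neumann's inequality gives
$$\|\varphi^{-1}(\rho S_j)-T_j\|\le4\eta/\varepsilon+(1-t)=O(N^{-d-2}).$$
The coefficients of $p$ have modulus at most one. Telescoping each monomial therefore gives
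$$\|\psi(\rho S)-p(T)\|\le dN(N+1)^d\,O(N^{-d-2})=o(1).$$

For $|\xi|\le1+\varepsilon/(4N)$ we have $|\varphi^{-1}(\xi)|\le1+1/N$. So $|\psi|\le e^d$ on the polydisc of radius $1+\varepsilon/(4N)$, and
$$|\hat\psi(\gamma)|\le e^d\big(1+\varepsilon/(4N)\big)^{-|\gamma|}.$$
Truncate $\psi$ at degree $(N/\varepsilon)^2=N^{6d+14}$ in each variable. The moduli of the discarded coefficients sum to $o(1)$. The resulting kernel $f$ satisfies $\|f\|_\infty\le1+o(1)$ and, by (7), $\|f\|_{(w)}\ge\Gamma_d(N)-o(1)$. Since $\Gamma_d(N)\ge1$, the second inequality holds for large $N$. ∎
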